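# How Many Rollouts Replace a Critic? A Sharp Oracle Property for Prompt Reuse in LLM Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient training of a large language model (LLM) would ideally draw a new prompt for every rollout and center each reward at its true value. In practice, prompts are reused and the value is estimated from other rewards on the same prompt. Group relative policy optimization (GRPO) takes these rewards from the current iteration, and kernelized advantage estimation (KAE) also takes them from earlier iterations. Existing guarantees compare these methods with an oracle that uses the same prompts. They leave open whether the ideal can be reached.

This paper determines when it can. Let $R$ be the number of rollouts per prompt over the whole run, and let $d$ be an effective dimension of the policy score. When $1\ll R\ll d$, KAE reproduces the test learning curve of the ideal algorithm, including the leading effect of its gradient noise. This holds for nonconcave objectives, for any ordering of the prompts, and with one rollout per visit. Outside this window, no critic-free on-policy algorithm has such a guarantee. On an explicit family of problems we also find the exact cost of having no critic, and show that KAE learns a strictly better policy than GRPO with any fixed group size.

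## 1 Introduction

Reinforcement learning from verifiable rewards (RLVR) is now a standard way to teach LLMs to reason. The model samples completions, a verifier scores them, and a policy gradient step makes the better ones more likely (Williams, 1992). The step is noisy, so each reward is centered by an estimate of the value of its prompt.

A value network is expensive, and recent methods replace it by repeated sampling. GRPO (Shao et al., 2024) uses a group of simultaneous rollouts. KAE (Gong et al., 2026a) smooths the rewards that a prompt has received over the course of training. Either way, a fixed budget of rollouts covers fewer prompts. Repetition improves the baseline and reduces the diversity of the data.

Gong et al. (2026a) observe that the test curve of KAE follows that of an oracle that knows the value function. Their theory explains part of this observation. It fixes the prompt set, lets the number of iterations grow, and compares upper bounds on the training suboptimality. It assumes independent minibatches, an uncorrelatedness condition and a Polyak–Łojasiewicz (PL) inequality, whereas their implementation holds each minibatch for several consecutive steps. Their oracle also reuses the same prompts, so the comparison does not count the loss of diversity.

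We study a stronger benchmark: the *ideal algorithm*, which knows the value function and receives a fresh prompt for every rollout. Can a critic-free algorithm match it with the same number $N$ of rollouts?

The answer depends on a gap between two scales. The squared norm of the mean gradient of a prompt is bounded by the largest eigenvalue of its Fisher information. The variance of a single rollout typically scales with the trace. If the trace is $d$ times larger, one can hope to reuse a prompt almost $d$ times before the loss of diversity matters. We prove three results.

1. **Universality** (Theorems 1 and 2). For every smooth statistic $\Phi$ of the policy, including its test reward,
$$
\big|\mathbb E\Phi(\theta^{\rm KAE})-\mathbb E\Phi(\theta^{\rm ideal})\big|\le C\,\frac dN\Big(\varepsilon+\frac Rd\Big).
$$
Here $\varepsilon$ bounds the mean squared error (MSE) of the baseline, and $d/N$ is the scale of the effect of gradient noise. The constant does not depend on the number of parameters.

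2. **The exact cost of having no critic** (Theorem 3). On a family of problems with $\mathrm{Beta}(\nu/2,\nu/2)$ prompt difficulties, the best possible algorithm with $R$ rollouts per prompt loses a fraction $1/(R+\nu)$ of its budget. GRPO with group size $G$ loses $1/G$, however often it revisits the prompts.

3. **A sharp window** (Corollary 2). The ideal algorithm can be matched if and only if $1\ll R\ll d$. Both impossibility results allow adaptive prompt selection.

### 1.1 Related Work

**Critic-free LLM reasoning.** The leave-one-out baseline appears in Kool et al. (2019). Zeng et al. (2025) shrink it toward a global mean, Xu and Ding (2025) track values over time, and Gong et al. (2026b) share information within a batch. The closest theory besides that of KAE is due to Zhou et al. (2026). They show that GRPO approaches an oracle with the same batches as $G$ grows, and they choose $G$ by balancing terms in an error bound. Our upper bound allows $G=1$ and arbitrary reuse, and our lower bounds are not restricted to gradient methods. Wang et al. (2025) and Baroian and Berger (2026) study prompt reuse empirically. Gong et al. (2026a) suggest that the many tokens in one example make it worth more than one observation. Theorem 2 and Lemma 5 give a precise form of their suggestion.

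**Statistics and stochastic approximation.** The two costs above are relatives of the incidental parameter problem (Neyman and Scott, 1948) and the design effect in cluster sampling (Kish, 1965). Wang (2003) uses within-cluster information to improve kernel regression. Comparing reused data with an infinite stream is the viewpoint of Nakkiran et al. (2021), and our decoupling step is a form of algorithmic stability (Hardt et al., 2016). We use Lindeberg replacement (Chatterjee, 2006) and weak Gaussian approximation of stochastic gradient methods (Li et al., 2019). Ben Arous et al. (2022) study the high-dimensional regime in which the noise has a first-order effect. Indexing the Gaussian noise by the sample space follows Gess et al. (2024). The lower bounds use the van Trees argument (Gill and Levit, 1995).

## 2 Preliminaries: RLVR with Reused Prompts

A prompt $X$ is drawn from a population. The policy $\pi_\theta(\cdot|x)$, $\theta\in\mathbb R^p$, is a positive distribution on a finite set of completions. The reward $Z$ takes finitely many values in $[0,1]$, with a law that depends only on the prompt and the completion $Y$. Write
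$$
V_x(\theta)=\mathbb E^{\pi_\theta}(Z\mid X=x),\qquad g_x=\nabla V_x,\qquad J(\theta)=\mathbb E V_X(\theta).
$$
Thus $J$ is the test reward. The score $S=\nabla\log\pi_\theta(Y|x)$ satisfies $\mathbb ES=0$ and $\mathbb E(ZS)=g_x$.

Training uses i.i.d. prompts $X_1,\dots,X_m$ and runs for $n$ iterations of $M$ rollouts each, so $N=nM$. Rollout $s\in\{1,\dots,N\}$ belongs to iteration $i(s)\in\{0,\dots,n-1\}$, which is nondecreasing in $s$. It uses the prompt $x_s=X_{j(s)}$. The map $j(\cdot)$ is the *schedule*. It is arbitrary but fixed in advance, and it may repeat a prompt within an iteration. Let $R_j$ be the number of rollouts on prompt $j$, and put
$$
R=N/m,\qquad \bar R=N^{-1}\sum_jR_j^2 .
$$
A schedule is *balanced* if every $R_j$ equals $R$, in which case $\bar R=R$.

The rollouts of iteration $i$ are drawn independently from $\pi_{\theta_i}$. Given baselines $\widehat V_s$ and learning rates $\eta_i$, the update is
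$$
\theta_{i+1}=\theta_i+\frac{\eta_i}{M}\sum_{s:\,i(s)=i}(Z_s-\widehat V_s)S_s. \tag{1}
$$
We use three reference algorithms, all started at the same $\theta_0$.

1. The *oracle* $\theta^{\rm or}$ uses $\widehat V_s=V_s:=V_{x_s}(\theta_{i(s)})$.
2. The *ideal algorithm* $\theta^{\rm id}$ is the oracle run on $N$ independent prompts, one per rollout.
3. *GRPO* divides each iteration into groups of $G\ge2$ rollouts on a common prompt. Its baseline is the mean of the other $G-1$ rewards in the group. As in Gong et al. (2026a), we omit reward standardization.

## 3 Kernelized Advantage Estimation under General Schedules

Fix a kernel $K$ and a bandwidth $h$. For $t\ne s$ with $j(t)=j(s)$ and $i(t)\le i(s)$, set
$$
w_{st}\propto K\Big(\frac{i(s)-i(t)}{nh}\Big),\qquad \sum_tw_{st}=1,\qquad \widehat V_s=\sum_tw_{st}Z_t. \tag{2}
$$
All other weights are zero. If no kernel value is positive, set all $w_{st}=0$ and $\widehat V_s=1/2$. KAE is the update (1) with this baseline. This normalized form, with a window of constant length, is the one used in the experiments of Gong et al. (2026a).

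Let $c_s$ count the rollouts $t\neq s$ with $j(t)=j(s)$ and $0\le i(s)-i(t)\le nh/2$. Define
$$
\varepsilon_s=h+\frac1{1+c_s},\qquad \varepsilon=\frac1N\sum_s\varepsilon_s .
$$
Our bounds depend on the schedule only through $\varepsilon$ and $\bar R$.

## 4 Theoretical Results

**Summary.** Theorem 1 bounds the error of the value estimator under any schedule. Theorem 2 compares the policy learned by KAE with that of the ideal algorithm, and Corollary 1 treats arbitrarily long runs. Theorem 3 gives limits that apply to all critic-free algorithms. Corollary 2 combines the two directions.

Below, $\partial^k$ denotes a derivative along any $k$ fixed unit vectors. For a $C^k$ function $u$, put $\|u\|_k=\max_{1\le l\le k}\sup_\theta\|\nabla^lu(\theta)\|$, using operator norms. The $L^q$ norm of a random vector is that of its Euclidean length.

**Assumption 1 (Score regularity).** The function $\ell=\log\pi_\theta(Y|x)$ is $C^5$ in $\theta$. There are $L,d\ge1$ such that, for all $x,\theta$ and $Y\sim\pi_\theta(\cdot|x)$,
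$$
\|\partial^k\ell\|_{L^{10}}\le L\quad(1\le k\le5),\qquad \|\nabla\partial^k\ell\|_{L^{10}}\le L\sqrt d\quad(0\le k\le4).
$$

**Assumption 2 (Kernel).** $K$ is supported on $[0,1]$, $0\le K\le L$, and $K\ge1/L$ on $[0,1/2]$. Also $1/n\le h\le1$.

**Assumption 3 (Learning rate and budget).** The learning rates are deterministic, $0\le\eta_i\le T/n$, and $N\ge d$.

At lowest order, Assumption 1 bounds the largest eigenvalue of the per-prompt Fisher information by $L^2$ and its trace by $L^2d$. So $d$ plays the role of an effective rank. The first inequality implies the second with $d=p$, but $d$ can be much smaller. For an autoregressive policy with square-summable token sensitivities, one can take $d$ to be the length of the completion (Lemma 5). The triangular kernel satisfies Assumption 2. Assumption 3 keeps the accumulated noise bounded, and it allows $N\asymp d$, where that noise is of order one. Unless stated otherwise, $C$ depends only on $L$ and $T$.

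**Theorem 1 (MSE of the value estimator).** *Under Assumptions 1–3, for any schedule and conditionally on the training prompts,*
$$
\mathbb E(\widehat V_s-V_s)^2\le C\varepsilon_s,\qquad\text{and}\qquad \varepsilon\le h+\frac{6\log(1+Rh)}{Rh}.
$$

With $h=\max(R^{-1/2},1/n)$, the average MSE vanishes as $R,n\to\infty$, whatever the order of the prompts. Our main result transfers this to the learned policy.

**Theorem 2 (Universality of the learning curve).** *Under Assumptions 1–3, for any schedule and any $\Phi$ with $\|\Phi\|_4\le1$, the KAE iterate satisfies*
$$
\big|\mathbb E\Phi(\theta_n)-\mathbb E\Phi(\theta^{\rm id}_n)\big|\le C\,\frac dN\Big(\varepsilon+\frac{\bar R}{d}\Big). \tag{3}
$$
*Conditionally on any training prompts, it also satisfies*
$$
\big|\mathbb E\Phi(\theta_n)-\mathbb E\Phi(\theta^{\rm or}_n)\big|\le C\,\frac dN\big(\varepsilon+N^{-1/2}\big). \tag{4}
$$

Setting later learning rates to zero gives the same bounds at every intermediate iteration. Lemma 1 shows that $\|J\|_4\le C$, so (3) covers the whole test curve. Inequality (4) includes training on a single prompt. Independently randomized schedules are covered by conditioning. For instance, independent uniform minibatches with group size $G$ have $\mathbb E\bar R\le R+G$.

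The constant in Theorem 2 grows rapidly with $T$. Under a PL inequality, this dependence disappears for the following *sticky schedule*. Draw $B$ fresh prompts, use them for $Q$ consecutive iterations with $G\geq1$ rollouts each, and repeat. Here $M=BG$ and $R=QG$. We use a constant learning rate $\eta$ and a kernel window of $2Q$ iterations.

**Corollary 1 (Long runs).** *Suppose Assumption 1 and the conditions on $K$ hold. Let $\Delta=\sup J-J$. Suppose $\nabla J$ is $L_J$-Lipschitz and $\|\nabla J\|^2\ge2\alpha\Delta$, where $0<\alpha\le L_J$. Let $\varsigma^2$ bound the total variance of the gradient from one ideal rollout. Assume $\eta\le\min\{1/L_J,\,1/(2Q),\,M/d\}$ and put $\beta=\alpha\eta(2-\eta L_J)$. Then, for every multiple $n$ of $Q\lceil1/(Q\eta)\rceil$,*
$$
\mathbb E\Delta(\theta_n)\le(1-\beta)^n\Delta(\theta_0)+\frac{L_J\eta^2\varsigma^2}{2M\beta}+\frac{C\eta d}{M(1-e^{-\alpha})}\Big(\frac{\log(1+R)}R+\frac Rd+Q\eta\Big),
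$$
*where $C$ depends only on $L$.*

The first two terms are the usual bound for the ideal algorithm.

We next turn to lower bounds. A *critic-free algorithm* is any randomized procedure that accesses a prompt only through its index, the policy and the verifier. Before each of its $N$ rollouts it chooses a parameter from the past data, and then samples a new completion from that policy. Its schedule is *adaptive* if the prompt may also depend on the past. At the end it outputs any parameter. It may store and reprocess all of its data.

**The token model.** A completion is $Y\in\{-1,1\}^d$. For every prompt, the tokens are independent with mean vector
$$
\mu(\theta)=\theta/\sqrt{1+4\|\theta\|^2},\qquad \theta\in\mathbb R^d,\qquad\theta_0=0.
$$
A prompt carries two independent hidden features: a base success rate $v\sim\Lambda$ and a vector $b\sim\mathcal N(0,\zeta^2I/d)$. The law $\Lambda$ is either $\mathrm{Beta}(\nu/2,\nu/2)$ with $\nu>0$, or uniform on $\{1/4,3/4\}$. Put $\sigma^2=\mathbb Ev(1-v)$. Rewards are binary, with
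$$
\mathbb P(Z=1\mid v,b,Y)=v+\frac{v(1-v)}{\sigma^2}\,\psi(\langle a+b,Y\rangle),\qquad \psi(z)=\delta\sin(z/\delta). \tag{5}
$$
The unknown vector $a$ is shared by all prompts. Performance is measured by the KL-regularized gain
$$
U(\theta)=J(\theta)-J(0)-\mathrm{KL}(\pi_\theta\,\|\,\pi_0).
$$
By Lemma 4, Assumption 1 holds with an absolute constant $L$, and $\|U\|_4\le C$. Expected gains are averaged over $a\sim\mathcal N(0,\rho^2I/d)$. Put
$$
r_0=\frac{\sigma^2d}{N},\qquad U^*(r)=\frac{\rho^4}{2(\rho^2+r)},\qquad \kappa_R=\frac{R+\nu}{R+\nu-1}.
$$
An algorithm of the form (1) is *tuned* if $\eta_i=\lambda/n$ with the best $\lambda\in[0,1]$.

**Theorem 3 (The cost of having no critic).** *There are $\delta_0,C>0$, depending only on $\Lambda$, with the following property. Suppose $0<\delta\le\delta_0$, $d\ge\delta^{-4}$, $\zeta\le\delta^2$ and $r_0\le\rho^2\le\delta^4$. Then the following statements about expected gains hold up to an additive error $C\delta\rho^2$.*

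*(a) The tuned ideal algorithm gains $U^*(r_0)$.*

*(b) Let $\zeta=0$ and let $\Lambda$ be the Beta law. Every critic-free algorithm with a fixed schedule and at most $R$ rollouts per prompt gains at most $U^*(\kappa_Rr_0)$.*

*(c) In the model of (b), take a balanced schedule with $m\ge\delta^{-2}$ and groups of size $2\le G\le1/\delta$. Tuned GRPO gains $U^*(r_0G/(G-1))$. The tuned algorithm with the within-group shrinkage baseline*
$$
\widehat V_s=\tfrac12+(G+\nu-1)^{-1}\textstyle\sum_{t\neq s}(Z_t-\tfrac12)
$$
*gains $U^*(\kappa_Gr_0)$. It therefore attains (b) when $G=R$.*

*(d) Let $\zeta=0$ and let $\Lambda$ be the two-point law. Every critic-free algorithm with an adaptive schedule and at most $R$ rollouts per prompt gains at most $U^*((1+8^{-R}/3)r_0)$.*

*(e) Every critic-free algorithm with an adaptive schedule on $m$ prompts gains at most $U^*(\zeta^2/m)$.*

Since $\kappa_R>1$, no fixed-schedule algorithm beats the ideal algorithm at leading order in the Beta model. Moreover, $U^*(\kappa_Rr_0)$ is the ideal gain with a budget of $N(1-1/(R+\nu))$. This is the budget loss stated in the introduction. The baseline that attains it is a population version of that of Zeng et al. (2025).

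**Remark (Deterministic verifiers).** The randomness in (5) is not essential. Append to each completion a uniform suffix from a set of size $D$. Give each prompt a hidden independent uniform number for every extended completion, and define the reward by comparing that number with (5). This verifier is deterministic, and $J$ is unchanged. The observations can be coupled with those of (5) unless a suffix repeats, which has probability at most $N^2/D$. By the law of large numbers, the prompt values converge to their former values as $D\to\infty$, uniformly in $\theta$. Since $U$ is bounded and continuous, Theorem 3 holds for this verifier once $D$ is large.

Along a sequence of budgets and schedules, say that an algorithm has the *strong oracle property* if, for every fixed $L$ and $T$,
$$
\sup\big|\mathbb E\Phi(\theta_n)-\mathbb E\Phi(\theta_n^{\rm id})\big|=o(d/N).
$$
The supremum is over $\|\Phi\|_4\le1$ and over all problems and learning rates satisfying Assumptions 1 and 3.

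**Corollary 2 (The oracle window).** *Let $d$, $N/d$ and $n$ tend to infinity.*

*(i) If $R\to\infty$ and $R/d\to0$, then KAE with $h=\max(R^{-1/2},1/n)$ has the strong oracle property under every balanced schedule.*

*(ii) Suppose the number of rollouts per prompt is bounded, or the number of prompts is $O(N/d)$. Then no critic-free algorithm has the property, even with an adaptive schedule. On some problem, its expected gain falls short of the ideal gain by at least a constant times $d/N$.*

*(iii) In the setting of (i), take the Beta model with $\zeta=0$, $\rho^2=r_0$ and a fixed group size $G\geq2$. As $\delta\to0$ after the other limits, the ratio of the expected gain of tuned GRPO to that of tuned KAE tends to $(2G-2)/(2G-1)<1$.*

Part (ii) also applies along subsequences. For balanced schedules, the property is therefore attainable exactly when $1\ll R\ll d$, and KAE attains it whenever any critic-free algorithm can.

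## 5 Conclusion

Within the window $1\ll R\ll d$, reused prompts and smoothed past rewards are as good as fresh prompts and a perfect prompt-level critic. Both ends of the window are information-theoretic limits.

The analysis has restrictions. It treats plain stochastic gradient ascent, and it requires more derivatives than Gong et al. (2026a) assume. The exact constants are proved for a weak-signal family. The bound (3) is uniform over statistics, and for a particular statistic the effect of noise may be smaller than $d/N$. We have not measured $d$ or $L$ in trained models.

## References

Baroian, A. and Berger, R. (2026). Prompt replay: speeding up GRPO with on-policy reuse of high-signal prompts. arXiv:2603.21177.

Ben Arous, G., Gheissari, R. and Jagannath, A. (2022). High-dimensional limit theorems for SGD: effective dynamics and critical scaling. *NeurIPS*.

Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158.

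Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Annals of Probability* 34.

Gess, B., Kassing, S. and Konarovskyi, V. (2024). Stochastic modified flows, mean-field limits and dynamics of stochastic gradient descent. *JMLR* 25.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Gong, S., Ye, K., Zhu, J., Zhang, X., Zhou, H. and Shi, C. (2026a). Kernelized advantage estimation: from nonparametric statistics to LLM reasoning. arXiv:2604.28005.

Gong, S., Xu, E., Ye, K., Livieri, G., Quinzan, F. and Shi, C. (2026b). BASIS: batchwise advantage estimation from single-rollout information sharing for LLM reasoning. arXiv:2605.27293.

Hardt, M., Recht, B. and Singer, Y. (2016). Train faster, generalize better: stability of stochastic gradient descent. *ICML*.

Kish, L. (1965). *Survey Sampling*. Wiley.

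Kool, W., van Hoof, H. and Welling, M. (2019). Buy 4 REINFORCE samples, get a baseline for free! *ICLR Workshop*.

Li, Q., Tai, C. and E, W. (2019). Stochastic modified equations and dynamics of stochastic gradient algorithms I. *JMLR* 20.

Nakkiran, P., Neyshabur, B. and Sedghi, H. (2021). The deep bootstrap framework. *ICLR*.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

Shao, Z. et al. (2024). DeepSeekMath. arXiv:2402.03300.

Wang, N. (2003). Marginal nonparametric kernel regression accounting for within-subject correlation. *Biometrika* 90.

Wang, Y. et al. (2025). Reinforcement learning for reasoning in large language models with one training example. arXiv:2504.20571.

Williams, R. J. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8.

Xu, Z. and Ding, Z. (2025). Single-stream policy optimization. arXiv:2509.13232.

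Zeng, G., Zhou, Z., Arora, D. and Zanette, A. (2025). Shrinking the variance: shrinkage baselines for reinforcement learning with verifiable rewards. arXiv:2511.03710.

Zhou, H., Ye, K., Xu, E., Zhu, J., Yang, Y., Gong, S. and Shi, C. (2026). Demystifying group relative policy optimization: its policy gradient is a U-statistic. arXiv:2603.01162.

# Appendices

## A.1 Proofs

The auxiliary lemmas are in Section A.2. We use two standard inequalities for $q\ge2$, both with dimension-free constants:

- A centered Gaussian vector satisfies $\|\xi\|_{L^q}\le C_q\|\xi\|_{L^2}$.
- Martingale differences in a Hilbert space satisfy $\|\sum_k D_k\|_{L^q}\le C_q\|(\sum_k\|D_k\|^2)^{1/2}\|_{L^q}$ (Burkholder, 1988).

Let $\mathcal F_i$ be generated by the training prompts and all rollouts before iteration $i$. Write
$$
g_s=g_{x_s}(\theta_{i(s)}),\qquad e_s=V_s-\widehat V_s,\qquad \widehat A_s=Z_s-\widehat V_s,\qquad W_s=(Z_s-V_s)S_s-g_s .
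$$

### A.1.1 Proof of Theorem 1

If $c_s\ge1$, Assumption 2 gives $\max_tw_{st}\le L^2/c_s$. Hence, in all cases,
$$
\sum_tw_{st}^2\le \frac{C}{1+c_s}. \tag{A.1}
$$
If $c_s=0$, the MSE bound is trivial. Otherwise,
$$
-e_s=\sum_tw_{st}(Z_t-V_t)+\sum_tw_{st}(V_t-V_s).
$$
The variables $Z_t-V_t$ are centered and uncorrelated, so (A.1) bounds the second moment of the first sum. In the second sum, $x_t=x_s$ and $i(s)-i(t)\le nh$. Lemma 1(a) and (A.9) give $\mathbb E(V_t-V_s)^2\le Ch$. Jensen's inequality now proves the MSE bound.

For the bound on $\varepsilon$, cover the iterations by at most $3/h$ disjoint intervals of length $nh/2$. Group the rollouts into cells by prompt and interval. The $k$th rollout of a cell has $c_s\ge k-1$. So a cell with $l\geq1$ rollouts contributes at most $1+\log l\le2\log(1+l)$ to $\sum_s(1+c_s)^{-1}$. There are at most $3m/h$ cells. By concavity, and because $z\log(1+N/z)$ increases in $z$, the total is at most $(6m/h)\log(1+Rh/3)$. Divide by $N$. ∎

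### A.1.2 Proof of Theorem 2

We compare each algorithm with a Gaussian chain that uses the same prompts. We then decouple the prompts in that chain.

**Step 1: the Gaussian chain.** In Steps 1 and 2 we condition on the prompts. Let $\gamma_i=\eta_i/M\le T/N$. With the matrices $A_x$ of Lemma 1 and independent standard Gaussian vectors $\xi_s$, define
$$
H_s(\theta)=\gamma_{i(s)}\{g_{x_s}(\theta)+A_{x_s}(\theta)\xi_s\},\qquad P_iu(\theta)=\mathbb Eu\Big(\theta+\sum_{i(s)=i}H_s(\theta)\Big). \tag{A.2}
$$
Let $u_n=\Phi$ and $u_i=P_iu_{i+1}$. Lemma 3(a) gives $\|u_i\|_4\le C$. Put $F(x_1,\dots,x_N)=u_0(\theta_0)$. Then
$$
\mathbb E\Phi(\theta_n)-F=\sum_{i<n}\mathbb E\{u_{i+1}(\theta_{i+1})-P_iu_{i+1}(\theta_i)\}.
$$
Fix $i$, and write $u=u_{i+1}$ and $\gamma=\gamma_i$. With sums running over iteration $i$, let
$$
\theta^\circ=\theta_i+\gamma\sum_s(g_s+W_s),\qquad D=\sum_se_sS_s,
$$
so that $\theta_{i+1}=\theta^\circ+\gamma D$.

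Given $\mathcal F_i$, the $W_s$ are independent and centered, and $W_s$ has the covariance of $A_{x_s}(\theta_i)\xi_s$. Both vectors have third absolute moment at most $Cd^{3/2}$. Replacing them one at a time and using a third-order Taylor expansion gives
$$
|\mathbb Eu(\theta^\circ)-\mathbb EP_iu(\theta_i)|\le CM\gamma^3d^{3/2}. \tag{A.3}
$$

**Step 2: the baseline error.** Given $\mathcal F_i$, the error $e_s$ is independent of rollout $s$. Lemma 2, Theorem 1 and (A.1) give
$$
\mathbb E\|D\|^2\le Cd\sum_s\mathbb Ee_s^2+C\sum_{s\ne t}w_{st}w_{ts}\le Cd\sum_s\varepsilon_s .
$$
Therefore
$$
\mathbb E\{u(\theta_{i+1})-u(\theta^\circ)\}=\gamma\sum_s\mathbb E\{e_s\nabla u(\theta^\circ)[S_s]\}+O\Big(\gamma^2d\sum_s\varepsilon_s\Big).
$$

Let $z_s=\theta^\circ-\gamma W_s$. Given $\mathcal F_i$ and the other rollouts of the iteration, $e_s$ and $z_s$ are fixed and $S_s$ is centered. Expanding $\nabla u$ at $z_s$ gives
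$$
\mathbb E\{e_s\nabla u(\theta^\circ)[S_s]\}=\gamma\,\mathbb E\{e_sf_s(z_s,\theta_i)\}+O(\gamma^2d^{3/2}).
$$
Here $f_s(z,\theta)=\mathbb E\,\nabla^2u(z)[W,S]$, where the expectation is over one rollout of $\pi_\theta$ on $x_s$. By Lemma 1(c) and $\|u\|_3\le C$, the function $f_s$ is bounded by $Cd$ and is $Cd$-Lipschitz in each argument.

We claim that
$$
|\mathbb E\{e_sf_s(z_s,\theta_i)\}|\le Cd\,\varepsilon_s.
$$
This is what removes the need for an uncorrelatedness assumption. The claim is trivial if $c_s=0$. Otherwise, let $i'=\max(0,i-\lfloor nh\rfloor)$. By (A.9) and $\mathbb E\|z_s-\theta_i\|^2\le C/n\le Ch$,
$$
\|f_s(z_s,\theta_i)-f_s(\theta_{i'},\theta_{i'})\|_{L^2}\le Cd\sqrt h .
$$
By Theorem 1, this difference contributes at most $Cd\sqrt{h\varepsilon_s}\le Cd\varepsilon_s$. Every rollout with $w_{st}>0$ has $i(t)\ge i'$, so (A.9) also gives
$$
|\mathbb E(e_s\mid\mathcal F_{i'})|=\Big|\sum_tw_{st}\,\mathbb E(V_s-V_t\mid\mathcal F_{i'})\Big|\le Ch.
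$$
Since $f_s(\theta_{i'},\theta_{i'})$ is $\mathcal F_{i'}$-measurable, the claim follows.

Combining these bounds with (A.3) and summing over $i$ yields
$$
|\mathbb E\Phi(\theta_n)-F(x_1,\dots,x_N)|\le C\,\frac dN\Big(\varepsilon+\frac{\sqrt d}{N}\Big). \tag{A.4}
$$
For the oracle and the ideal algorithm, $D=0$, so (A.4) holds without $\varepsilon$. As $\sqrt d/N\le N^{-1/2}$, this proves (4).

**Step 3: decoupling the prompts.** We first show that the mixed difference of $F$ in any two distinct arguments is at most $C/N^2$. For arguments in the same iteration, this follows from Lemma 3(c). For arguments in iterations $i<l$, the mixed difference is
$$
P_0\cdots P_{i-1}(P_i-P_i')P_{i+1}\cdots P_{l-1}(P_l-P_l')u_{l+1}(\theta_0),
$$
where a prime marks the change of one prompt. Lemma 3(b) gives $\|(P_l-P_l')u_{l+1}\|_2\le C/N$. Lemma 3(a) carries this bound through the intermediate operators. A second use of Lemma 3(b) gives a supremum norm of at most $C/N^2$, and the remaining operators do not increase it.

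Now replace $x_1,\dots,x_N$, in order, by fresh independent prompts. Consider the replacement of $x_s=X$ by $X'$. Let $\mathcal T$ be the set of later rollouts $t$ with $j(t)=j(s)$. Fix all arguments outside $\mathcal T\cup\{s\}$, which are independent of $(X,X')$. Let $\phi(x,x')$ be the value of $F$ with $x$ in position $s$ and $x'$ in all positions of $\mathcal T$. By exchangeability,
$$
\mathbb E\{\phi(X,X)-\phi(X',X)\}=\tfrac12\mathbb E\{\phi(X,X)-\phi(X',X)-\phi(X,X')+\phi(X',X')\}.
$$
The expression on the right telescopes into $|\mathcal T|$ mixed differences. All the replacements together therefore change $\mathbb EF$ by at most $C\sum_jR_j^2/N^2=C\bar R/N$.

Apply (A.4) to KAE and to the ideal algorithm. It remains to absorb the term $\sqrt d/N$. Since $1+c_s\le R_{j(s)}$, Jensen's inequality gives $\varepsilon\ge1/\bar R$. Hence $\sqrt d/N\le d^{-1/2}\le\varepsilon+\bar R/d$, which proves (3). ∎

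### A.1.3 Proof of Corollary 1

Let $n_0=Q\lceil1/(Q\eta)\rceil$, so that $1\le n_0\eta\le2$. Split training into periods of $n_0$ iterations. Each period uses new prompts. Conditionally on its starting point, Theorem 2 therefore applies to it with $T=2$, $h=2Q/n_0$ and budget $n_0M\ge M/\eta\ge d$.

The $k$th rollout on a prompt has $c_s\ge k-1$, so $\varepsilon\le2Q\eta+2\log(1+R)/R$. After one period from a common starting point, the expected gaps of KAE and the ideal algorithm differ by at most
$$
\mathcal E=\frac{C\eta d}M\Big(\frac{\log(1+R)}R+\frac Rd+Q\eta\Big).
$$

Smoothness and the PL inequality give, for one ideal step,
$$
\mathbb E\{\Delta(\theta^{\rm id}_{i+1})\mid\theta^{\rm id}_i\}\le(1-\beta)\Delta(\theta_i^{\rm id})+\beta\Delta_\infty,\qquad \Delta_\infty=\frac{L_J\eta^2\varsigma^2}{2M\beta}.
$$
Let $\varphi=(1-\beta)^{n_0}$. Since $\alpha\eta\le\beta\le1$, we have $0\le\varphi\le e^{-\alpha}$. Thus
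$$
\mathbb E\Delta(\theta_{(k+1)n_0})\le\varphi\,\mathbb E\Delta(\theta_{kn_0})+(1-\varphi)\Delta_\infty+\mathcal E .
$$
Iterating over $k$ completes the proof. ∎

### A.1.4 Proof of Theorem 3

In this proof, constants depend only on $\Lambda$. We take $\delta_0\le\sigma^2/2$ sufficiently small.

**Step 1: reduction to estimating $a$.** Let $\widehat a=\mathbb E(a\mid\text{data})$, where the data include the algorithm's own randomness. Let $\mu$ be the token mean of its output. By Lemma 4,
$$
\mathbb EU\le\mathbb E\langle\widehat a,\mu\rangle-(\tfrac12-C\delta)\mathbb E\|\mu\|^2+C\delta\rho^2\le\tfrac12\mathbb E\|\widehat a\|^2+C\delta\rho^2. \tag{A.5}
$$
In (e), the data depend on $a$ only through $a+b_1,\dots,a+b_m$. The Gaussian posterior mean of $a$ given these vectors has second moment $\rho^4/(\rho^2+\zeta^2/m)$. Jensen's inequality and (A.5) prove (e).

Now let $\zeta=0$. Let $f$ be the joint density of $a$ and the data. Let $\mathcal I$ be the expected squared norm of the likelihood score for $a$. Integration by parts gives $\mathbb E\langle a-\widehat a,\nabla_a\log f\rangle=-d$. Also $\mathbb E\|\nabla_a\log f\|^2=d^2/\rho^2+\mathcal I$. By Cauchy–Schwarz,
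$$
\mathbb E\|a-\widehat a\|^2\ge(\rho^{-2}+\mathcal I/d^2)^{-1}.
$$
Since $\mathbb E\|\widehat a\|^2=\rho^2-\mathbb E\|a-\widehat a\|^2$, inequality (A.5) becomes
$$
\mathbb EU\le U^*(d^2/\mathcal I)+C\delta\rho^2. \tag{A.6}
$$
Multiplying the argument of $U^*$ by $1+O(\delta)$ changes its value by $O(\delta\rho^2)$. It therefore suffices to bound $\mathcal I$ up to such a factor.

**Step 2: the information lost to unknown difficulties.** Write $v_s=v_{j(s)}$, and let $\psi_s$ and $\psi_s'$ denote $\psi$ and $\psi'$ at $\langle a,Y_s\rangle$. Given $v_s$ and $Y_s$, the likelihood of $Z_s$ is
$$
v_s^{Z_s}(1-v_s)^{1-Z_s}\{1+(Z_s-v_s)\psi_s/\sigma^2\}. \tag{A.7}
$$
Its score is $\omega_sY_s$, where
$$
\omega_s=\frac{\psi_s'\,(Z_s-v_s)}{\sigma^2+(Z_s-v_s)\psi_s}=\frac{\psi_s'\,(Z_s-v_s)}{\sigma^2}+O(\delta).
$$
The observed score is $\sum_s\bar\omega_sY_s$, with $\bar\omega_s=\mathbb E(\omega_s\mid\text{data},a)$.

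In both (b) and (d), $\mathbb E(Z_s-v_s)^2=\sigma^2+O(\delta)$. In (b) this holds because the schedule is fixed, and in (d) because $v(1-v)$ is constant. The vectors $\omega_sY_s$ are martingale differences given $a$ and all the $v_j$. Jensen's inequality therefore gives
$$
\mathcal I\le (1+C\delta)\,dN/\sigma^2.
$$
This proves (b) and (d) when $R>1/\delta$.

Suppose $R\le1/\delta$. The part of the likelihood that depends on $a$ is a product over prompts. The factor of prompt $j$ is the $\Lambda$-integral of the product of (A.7) over its rollouts. The score of this factor is $\sum_{j(s)=j}\bar\omega_sY_s$, and by telescoping it also equals
$$
\sum_s\mathbf 1\{j(s)=j\}\,\nabla_a\log\mathbb P(Z_s\mid\text{past},Y_s,a).
$$
These are sums of martingale differences over disjoint predictable sets of times. Scores of different prompts are therefore orthogonal, even under an adaptive schedule.

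For $s<t$, the bound $\|\mu\|\le1/2$ gives $\mathbb E(\langle Y_s,Y_t\rangle^2\mid\text{past before }t)\le5d/4$. At most $NR$ pairs share a prompt, and the $\bar\omega_s$ are bounded. Hence
$$
\mathcal I\le d\sum_s\mathbb E\bar\omega_s^2+CNR\sqrt d .
$$
Let $\widetilde v_s=\mathbb E(v_s\mid\text{data},a)$ and $\tau_s=\mathbb E(v_s-\widetilde v_s)^2$. Then
$$
|\bar\omega_s|\le|Z_s-\widetilde v_s|/\sigma^2+C\delta,\qquad \mathbb E(Z_s-\widetilde v_s)^2=\mathbb E(Z_s-v_s)^2-\tau_s.
$$
Since $R/\sqrt d\le\delta$, we obtain
$$
\mathcal I\le\frac{dN}{\sigma^2}\Big(1-\frac{\min_s\tau_s}{\sigma^2}+C\delta\Big).
$$

For (b), consider the model in which the rewards of prompt $j=j(s)$ are i.i.d. Bernoulli$(v_j)$ and everything else is unchanged. In that model the posterior of $v_j$ is Beta, with expected variance $\sigma^2/(R_j+\nu)$. By (A.7), the true joint density is at least $(1-\delta/\sigma^2)^{R_j}$ times the modified one. Therefore
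$$
\tau_s\ge\Big(1-\frac{\delta R_j}{\sigma^2}\Big)\frac{\sigma^2}{R_j+\nu}\ge\frac{\sigma^2}{R+\nu}-\delta .
$$
So $d^2/\mathcal I\ge(1-C\delta)\kappa_Rr_0$, and (A.6) proves (b).

For (d), each factor (A.7) lies in $[1/8,1]$. The posterior odds of the two values of $v_s$ thus lie between $8^{-R}$ and $8^R$. It follows that $\tau_s\ge8^{-R}/16=\sigma^2\,8^{-R}/3$, which proves (d).

**Step 3: the gains of the gradient algorithms.** We treat (a) and (c) together, taking $G=1$ for the ideal algorithm. Add $a$ to the filtration. For the ideal algorithm, reveal each fresh prompt together with its rollout. Then
$$
\theta_i=\frac\lambda N\sum_{i(s)<i}\chi_s\nabla J(\theta_{i(s)})+\mathcal M_i,
$$
where $\mathcal M$ is a martingale with $\mathbb E(\mathcal M_i\mid a)=0$. For the ideal algorithm, $\chi_s=1$. In (c), equation (5) and Lemma 2 give $\chi_s=v_s(1-v_s)/\sigma^2$. In either case, $N^{-1}\sum_s\chi_s$ is independent of $a$ and lies within $C\delta$ of $1$ in $L^2$.

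By (A.8), or by independence for the ideal algorithm,
$$
\mathbb E\|\mathcal M_n\|^2=\frac{\lambda^2}{N^2}\Big\{\sum_s\mathbb E\widehat A_s^2\|S_s\|^2+O(N)\Big\}\le C\rho^2 .
$$
Each of the $N/G$ groups contributes a martingale difference of norm at most $CG\sqrt d/N$. Hence $\|\mathcal M_i\|_{L^4}\le C\rho\sqrt G$. For $q=2,4$, Lemma 4(c) gives
$$
\max_i\|\theta_i\|_{L^q}\le C\rho+C\delta\max_i\|\theta_i\|_{L^q}+\max_i\|\mathcal M_i\|_{L^q}.
$$
The iterates are bounded, so the middle term can be absorbed. Thus
$$
\mathbb E\|\theta_i\|^2\le C\rho^2,\qquad \mathbb E\|\theta_i\|^4\le CG^2\rho^4\le C\delta^2\rho^2.
$$
A second use of Lemma 4(c) gives $\|\theta_n-\lambda a-\mathcal M_n\|_{L^2}\le C\delta\rho$.

We next compute $\mathbb E\widehat A_s^2$. Given the prompt and the current policy, the rewards of a group are i.i.d. Bernoulli$(V_s)$, and $|V_s-v_s|\le C\delta$. For the ideal algorithm, $\mathbb E\widehat A_s^2=\sigma^2+O(\delta)$. Both baselines in (c) have the form $\frac12+w\sum_{t\ne s}(Z_t-\frac12)$. The Beta law has variance $\sigma^2/\nu$, so
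$$
\mathbb E\widehat A_s^2=\sigma^2\{1+(G-1)w^2\}+\{1-(G-1)w\}^2\sigma^2/\nu+O(\delta).
$$
In all three cases $\mathbb E\widehat A_s^2=\kappa\sigma^2+O(\delta)$. Here $\kappa=1$ for the ideal algorithm, $\kappa=G/(G-1)$ for GRPO, and $\kappa=\kappa_G$ for shrinkage. Lemma 4(b) now gives $\mathbb E\|\mathcal M_n\|^2=\lambda^2\kappa r_0+O(\delta\rho^2)$.

Finally, Lemma 4(b,c) and the fourth-moment bound yield
$$
\mathbb EU(\theta_n)=\mathbb E\{\langle a,\theta_n\rangle-\tfrac12\|\theta_n\|^2\}+O(\delta\rho^2)=\lambda\rho^2-\tfrac12\lambda^2(\rho^2+\kappa r_0)+O(\delta\rho^2),
$$
uniformly in $\lambda\in[0,1]$. The quadratic has maximum $U^*(\kappa r_0)$, attained at $\lambda=\rho^2/(\rho^2+\kappa r_0)$. This proves (a) and (c). ∎

### A.1.5 Proof of Corollary 2

(i) We have $h\to0$ and $Rh\ge\sqrt R\to\infty$, so Theorem 1 gives $\varepsilon\to0$. Now apply (3).

(ii) Suppose first that each prompt receives at most $R_0$ rollouts, with $R_0$ fixed. Take the two-point model with $\zeta=0$ and $\rho^2=r_0$, and let $\kappa=1+8^{-R_0}/3$. For fixed small $\delta$, the hypotheses of Theorem 3 eventually hold. By parts (a) and (d), the shortfall is at least
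$$
\Big(\frac14-\frac1{2(1+\kappa)}-C\delta\Big)r_0 .
$$
For small $\delta$, this is a positive multiple of $d/N$.

Suppose instead that $m\le c_1N/d$, where $c_1\ge1$. Take $\zeta=\delta^2$ and $\rho^2=\zeta^2d/(c_1N)$. Use the token model of length $d'=\lfloor\zeta^2d/c_1\rfloor$, which also satisfies Assumption 1 with the larger value $d$. Then $\sigma^2d'/N\le\rho^2/4$ and $\zeta^2/m\ge\rho^2$. By Theorem 3(a,e), the shortfall is eventually at least $(2/5-1/4-C\delta)\rho^2$. This is again a positive multiple of $d/N$.

In both cases the shortfall is an average over $a$, so it occurs for some fixed $a$. Since $\|U\|_4\le C$, the strong oracle property fails.

(iii) By (i), the expected gains of KAE and the ideal algorithm differ by $o(r_0)$, uniformly in $a$ and $\lambda$. So tuned KAE gains $(1/4+O(\delta)+o(1))r_0$. Since $m=N/R\to\infty$, Theorem 3(c) shows that tuned GRPO gains $\{(G-1)/(4G-2)+O(\delta)\}r_0$. Take the ratio. ∎

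## A.2 Lemmas

**Lemma 1.** *Suppose Assumption 1 holds. For a rollout $(y,z)$ on prompt $x$, let $W=(z-V_x)S-g_x$. Let $A_x(\theta)$ be the matrix with one column $\sqrt{\pi_\theta(y|x)\,\mathbb P(z|x,y)}\,W$ for each pair $(y,z)$.*

*(a) $\|V_x\|_5\le C$.*

*(b) $A_xA_x^\top=\mathrm{Cov}(W)$, and $\partial^kA_x$ has Frobenius norm at most $C\sqrt d$ for $0\le k\le4$.*

*(c) For any bilinear form $\mathcal B$ of norm at most one, the map $\theta\mapsto\mathbb E^{\pi_\theta}\mathcal B[W,S]$ and its gradient are bounded by $Cd$.*

*Proof.* For $c\in\{1/2,1\}$, the derivative $\partial^k\pi_\theta^c$ equals $\pi_\theta^c$ times a linear combination of products of at most $k$ directional derivatives of $\ell$. With $c=1$, Hölder's inequality gives (a). It follows that $\|\partial^kW\|_{L^{10}}\le C\sqrt d$ for $k\le4$.

With $c=1/2$, the Frobenius norm of each term of $\partial^kA_x$ is the $L^2$ norm of a derivative of $W$ times at most four directional derivatives of $\ell$. Hölder's inequality for five factors in $L^{10}$ gives the bound in (b). The covariance identity is immediate.

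In (c), the directional derivative is
$$
\mathbb E\{\partial\ell\,\mathcal B[W,S]+\mathcal B[\partial W,S]+\mathcal B[W,\partial S]\},
$$
and the same moment bounds apply. ∎

**Lemma 2.** *Suppose Assumptions 1 and 3 hold. For $s$ in iteration $i$, let $\widehat V_s\in[0,1]$ be an $\mathcal F_i$-measurable term plus $\sum_{t\ne s,\,i(t)=i}w_{st}Z_t$. Assume the weights are deterministic and nonnegative, with row sums at most one. Then, given $\mathcal F_i$ and for distinct $s,t$ in iteration $i$,*
$$
\mathbb E\widehat A_sS_s=g_s,\qquad \mathbb E\langle e_sS_s,e_tS_t\rangle=w_{st}w_{ts}\langle g_s,g_t\rangle,
$$
$$
\mathbb E\Big\|\sum_s(\widehat A_sS_s-g_s)\Big\|^2=\sum_s\mathbb E\widehat A_s^2\|S_s\|^2+O(M). \tag{A.8}
$$
*Consequently, for $i'\le i$ and any training prompt $x$,*
$$
\mathbb E\big(\|\theta_i-\theta_{i'}\|^2\mid\mathcal F_{i'}\big)+\big|\mathbb E\{V_x(\theta_i)-V_x(\theta_{i'})\mid\mathcal F_{i'}\}\big|\le \frac{C(i-i')}{n}. \tag{A.9}
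$$

*Proof.* The first identity holds because $\widehat V_s$ does not depend on rollout $s$.

Condition also on the rollouts of iteration $i$ other than $s$ and $t$. Then $e_se_t$ and $\widehat A_s\widehat A_t$ are quadratic polynomials in $(Z_s,Z_t)$. The two rollouts are independent and their scores are centered. After multiplication by $\langle S_s,S_t\rangle$, only the monomial $Z_sZ_t$ has nonzero expectation. Its coefficients are $w_{st}w_{ts}$ and $1+w_{st}w_{ts}$, respectively. This proves the second identity. It also shows that the centered cross terms in (A.8) equal $w_{st}w_{ts}\langle g_s,g_t\rangle$, and these sum to $O(M)$.

Each update thus has conditional mean of norm at most $C/n$. Its total conditional variance is at most $CMd/N^2\le C/n$. Orthogonality of martingale increments bounds the first term of (A.9). A second-order Taylor expansion of $V_x$ at each step bounds the second. ∎

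**Lemma 3.** *Under Assumptions 1 and 3, the operators $P=P_i$ in (A.2) have the following properties.*

*(a) $\|Pu\|_k\le(1+C/n)\|u\|_k$ for $1\le k\le4$.*

*(b) If $P'$ is obtained by changing one prompt, then $\sup|(P-P')u|\le C\|u\|_2/N$ and $\|(P-P')u\|_2\le C\|u\|_4/N$.*

*(c) The mixed difference of $Pu(\theta)$ in the prompts of two distinct rollouts is at most $C\|u\|_4/N^2$.*

*Proof.* Let $\Xi=\sum_{i(s)=i}H_s$. By Lemma 1 and the Gaussian moment bound, for $0\le l\le4$ and fixed $q$,
$$
\|\mathbb E\partial^l\Xi\|\le C/n,\qquad \|\partial^l\Xi\|_{L^q}\le Cn^{-1/2},\qquad \|\partial^lH_s\|_{L^q}\le CN^{-1/2}.
$$

(a) Differentiate $u(\theta+\Xi(\theta))$ along unit vectors $\mathbf v_1,\dots,\mathbf v_l$, with $l\le k$. The chain rule gives one term for each partition of $\{1,\dots,l\}$. The partition into singletons contributes at most
$$
\|u\|_k\prod_r\|\mathbf v_r+\partial_{\mathbf v_r}\Xi\|_{L^4}.
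$$
This is at most $(1+C/n)\|u\|_k$, because
$$
\mathbb E\|\mathbf v+\partial\Xi\|^4=\mathbb E\big(1+2\langle \mathbf v,\partial\Xi\rangle+\|\partial\Xi\|^2\big)^2\le1+C/n.
$$

Every other partition has $r\le l-1$ blocks, one of which has size at least two. The argument of $\nabla^ru$ belonging to that block is a derivative $\Xi'$ of $\Xi$. Replace $\nabla^ru(\theta+\Xi)$ by $\nabla^ru(\theta)$, and delete the derivatives of $\Xi$ from all other arguments. Each error term contains $\Xi'$ and a second factor of order $n^{-1/2}$. It involves derivatives of $u$ of order at most $r+1\le k$. The errors therefore total $O(\|u\|_k/n)$. What remains is a deterministic linear function of $\Xi'$, whose expectation is also $O(\|u\|_k/n)$.

(b) Let $H=H_s$ be the term that changes, and let $\Psi=\theta+\Xi-H$. By independence,
$$
Pu-\mathbb Eu(\Psi)=\gamma_i\,\mathbb E\nabla u(\Psi)[g_{x_s}]+\int_0^1(1-z)\,\mathbb E\nabla^2u(\Psi+zH)[H,H]\,dz .
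$$
The right side is $O(\|u\|_2/N)$. After one or two differentiations in $\theta$, every term still contains either $\gamma_i$ or two factors of the form $\partial^lH$. These derivatives are therefore $O(\|u\|_4/N)$. The same bounds hold for $P'$, with the same $\Psi$. Subtracting proves (b).

(c) Fix $\theta$, and let $H_s'$ be the increment with the changed prompt. Define
$$
\mathcal D_sf(z)=\mathbb Ef(z+H_s(\theta))-\mathbb Ef(z+H_s'(\theta)).
$$
Taylor's theorem gives $\sup|\mathcal D_sf|\le C\|f\|_2/N$. The operator commutes with differentiation in $z$, so $\|\mathcal D_tu\|_2\le C\|u\|_4/N$. The mixed difference is an average of values of $\mathcal D_s\mathcal D_tu$, which proves (c). ∎

**Lemma 4.** *In the token model, the following hold with absolute constants.*

*(a) Assumption 1 is satisfied, and $\|U\|_4\le C$.*

*(b) With $\mu=\mu(\theta)$, we have $\|\mu\|\le\|\theta\|$, $\|\mu-\theta\|\le2\|\theta\|^2$, and*
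$$
0\le\mathrm{KL}(\pi_\theta\|\pi_0)-\tfrac12\|\mu\|^2\le\|\mu\|^4,\qquad \big|\,\|S\|^2/d-1\big|\le C(d^{-1/2}+\|\theta\|).
$$

*(c) Let $\rho,\zeta\le\delta^2\le1$. For any random $\theta$, possibly dependent on $a$, and for $q=2,4$,*
$$
\|\nabla J(\theta)-a\|_{L^q}\le C\delta(\rho+\|\theta\|_{L^q}),\qquad
\mathbb E|J(\theta)-J(0)-\langle a,\mu\rangle|\le C\delta(\rho^2+\mathbb E\|\mu\|^2).
$$

*Proof.* We have $\|\mu\|\le1/2$ and
$$
\nabla\mu=\frac{I-4\mu\mu^\top}{\sqrt{1+4\|\theta\|^2}},\qquad \|\nabla\mu\|\le1,\qquad\|\nabla\mu-I\|\le C\min(1,\|\theta\|).
$$
Derivatives of $\mu$ of order at most five are bounded independently of $d$. Indeed, each can be computed in the span of $\theta$ and its directions, which has dimension at most six.

As a function of $\mu$, the log-probability is $\sum_k\log\{(1+\mu_kY_k)/2\}$. Its gradient has independent centered coordinates $Y_k/(1+\mu_kY_k)$, each bounded by $2$. So its unit projections are bounded in $L^{10}$, and its squared norm is $d+O(\sqrt d)$. Its higher derivatives are diagonal with bounded entries. The chain rule now gives Assumption 1 and the estimate for $\|S\|^2$.

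The identity
$$
\mathrm{KL}(\pi_\theta\|\pi_0)=\sum_k\sum_{l\ge1}\frac{\mu_k^{2l}}{2l(2l-1)}
$$
gives the stated bounds on the divergence, as well as bounds on its derivatives. Together with Lemma 1(a), this proves $\|U\|_4\le C$. The bounds on $\|\mu\|$ and $\|\mu-\theta\|$ follow from the definition.

For (c), write $J(\theta)=\widetilde J(\mu)$, where $\widetilde J(\mu)=\frac12+\mathbb E\psi(\langle c,Y\rangle)$ and $c=a+b$. This function is multilinear in $\mu$. Its $(k,l)$ Hessian entry is an averaged second difference of $\psi$, and is bounded by $\mathbb E_b|c_kc_l|/\delta$. Hence
$$
\|\nabla^2\widetilde J\|\le(\|a\|^2+\zeta^2)/\delta.
$$

With $Y$ uniform, $\nabla\widetilde J(0)=\mathbb E\,Y\psi(\langle a+b,Y\rangle)$. This vanishes at $a=0$, because $\psi$ is odd and $b$ is symmetric. Therefore
$$
\nabla\widetilde J(0)-a=\int_0^1\mathbb E\big[Y\langle a,Y\rangle\{\psi'(\langle za+b,Y\rangle)-1\}\big]\,dz .
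$$
Use $|\psi'(z)-1|\le z^2/(2\delta^2)$, Hölder's inequality and $\mathbb E\langle \mathbf v,Y\rangle^4\le3\|\mathbf v\|^4$. Together with the Hessian bound, these give
$$
\|\nabla\widetilde J(\mu)-a\|\le C(\|a\|^2+\zeta^2)\Big(\frac{\|a\|}{\delta^2}+\frac{\|\mu\|}\delta\Big)
\le C\Big(\frac{\|a\|^3}{\delta^2}+\delta^2\|a\|+\frac{\|a\|^2}\delta+\delta^3\|\mu\|\Big).
$$
The right side has $L^q$ norm at most $C\delta(\rho+\|\mu\|_{L^q})$. Integrating along the segment from $0$ to $\mu$ and applying Cauchy–Schwarz proves the second claim of (c). For the first, use $\nabla J=(\nabla\mu)\nabla\widetilde J$ and
$$
\|(\nabla\mu-I)a\|\le C\min(1,\|\theta\|)\,\|a\|\le C\big(\delta\|\theta\|+\|a\|^2/\delta\big).\qquad∎
$$

**Lemma 5.** *Consider an autoregressive softmax policy with at most $d$ tokens. Let $f_{t,o}(\theta)$ be the $C^5$ logit of token $o$ after the prefix $(x,y_{<t})$. Suppose that, for all $\theta,x,y$, all unit directions and $1\le k\le5$,*
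$$
\sum_t\max_o|\partial^kf_{t,o}|^2\le L_0^2 .
$$
*Then Assumption 1 holds with this $d$, and with $L$ depending only on $L_0$.*

*Proof.* We have $\ell=\sum_t(f_{t,Y_t}-\log\sum_oe^{f_{t,o}})$. The $k$th derivative of a log-normalizer is a sum over partitions of the $k$ directions. Each partition contributes the joint cumulant of the corresponding logit derivatives under the next-token law.

A partition with at least two blocks contributes at most a constant times a product of at least two factors of the form $\max_o|\partial^lf_{t,o}|$. By Cauchy–Schwarz, its sum over $t$ is bounded. This bound is uniform over unit directions, so it also holds in norm when one direction is left free.

The one-block term combines with $\partial^kf_{t,Y_t}$ to form a martingale difference bounded by $2\max_o|\partial^kf_{t,o}|$. Burkholder's inequality bounds the $L^{10}$ norm of the sum by $CL_0$. With one direction left free, these differences are vectors of norm at most $2L_0$, and the same inequality gives $CL_0\sqrt d$. ∎
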